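# Peer Comparisons and the Sample Complexity of Group Envy-Freeness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group envy is measured on pairs of individuals, and the generalization bound of Hossain, Mladenovic, and Shah lets the two members of a pair be arbitrarily dependent. We show that this dependence determines how far their sample size can be improved. We work with zero-one loss, normalized utilities, additive error $\epsilon$ in both accuracy and mass-weighted envy, and learners that may output any randomized classifier.

For every nontrivial family of classifiers and every concave bound on the dependence, we prove a lower bound on the sample complexity. A learner matches it up to logarithmic factors and a constant rescaling of $\epsilon$. The bound involves a sequence of dimensions that runs from the one-vs-rest VC dimension to the graph dimension.

For one explicit sequence of families, with Natarajan dimension one and a growing number of classes, the worst-case sample complexity is $\widetilde\Theta(\epsilon^{-2})$ for independent pairs. It is $\widetilde\Theta(\epsilon^{-3})$ at $\chi^2$-divergence at most one from independence, $e^{\Theta(1/\epsilon)}$ at mutual information at most one, and unbounded for arbitrary pairs.

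**CCS CONCEPTS:** Theory of computation → Sample complexity and generalization bounds; Applied computing → Economics.

**KEYWORDS:** Group envy-freeness, multiclass learning, lower bounds, dependent pairs

## 1 INTRODUCTION

Envy-freeness asks that nobody prefer another person's outcome to her own. Balcan et al. [2] studied this requirement for classifiers. Hossain, Mladenovic, and Shah [11] relaxed it, along with equitability, to hold on average between groups.

Hossain et al. also proved that both relaxations generalize. For mixtures of linear one-vs-all classifiers with $d$ classes and $m$ features, and for $M$ pairs of groups, they show that
$$O\big((d^3m\ln(dm/\epsilon)+\ln(M/\delta))/\epsilon^2\big)$$
samples suffice.

Their training data consists of *pairs* of individuals drawn from any joint distribution. This is a natural model of envy, since people compare themselves with neighbors and colleagues more than with strangers. Their bound, however, is the same whoever is compared with whom.

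There is reason to expect a difference. Each person's utilities sum to one, so only a few classes can be attractive to a random stranger. All other classes can be handed out almost freely. Between peers, even an obscure class can cause envy, because the few people who want it may be the ones who see it awarded.

This leads to our question: *How much data does group envy-free learning require, as a function of the family of classifiers and of the dependence between the individuals being compared?*

### 1.1 Our Contributions

Section 3 bounds dependence by a concave function $\psi$: an event with probability $t$ for independent individuals has probability at most $\psi(t)$ for a pair. It also defines $\mathrm{Gdim}_L$, the graph dimension with the witness restricted to $L$ classes.

Our main result concerns zero-one loss and learners that may output any randomized classifier. Up to logarithmic factors and a constant rescaling of $\epsilon$, the sample complexity of every nontrivial family is
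$$\frac{\mathrm{DS}}{\epsilon}+\frac{\mathrm{Nat}+\ln(M/\delta)}{\epsilon^2}+\frac1{\epsilon^2}\max_{L:\ \psi(1/L)\ge\epsilon}\psi(1/L)\,\mathrm{Gdim}_L ,$$
where DS and Nat are the Daniely–Shalev-Shwartz and Natarajan dimensions. No factor depending on $d$ is hidden.

Section 4 proves the lower bound. The last term is already necessary with one constraint between two large groups whose membership is visible in the features.

Section 5 gives the matching learner. It rations popular classes strictly and awards unpopular ones leniently.

Section 6 shows that every exponent of $1/\epsilon$ from two upward occurs, and that one nat of mutual information can make the cost exponential. These examples use very many classes. This is unavoidable, since dependence changes the sample complexity by at most a factor $O(\ln d)$. We also show that for linear one-vs-all classifiers with $m\ge5$ and $d\ge3$, the term $d^3m\ln(dm/\epsilon)$ can be improved to $dm\ln d$ and no further.

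### 1.2 Related Work

**Envy-freeness in machine learning.** The closest work is [11], whose model we adopt. Its generalization results, like the positive results of [2], use uniform convergence and grow with $d$. It proves no sample lower bound. Balcan et al. [2] prove a lower bound for individual envy-freeness with unrestricted classifiers, which is a different problem. Optimizing over mixtures subject to empirical fairness constraints follows Agarwal et al. [1].

**Multiclass learning.** The graph dimension [13] governs uniform convergence, while the DS dimension [9] governs learnability [5]. Cohen et al. [6] and Pabbaraju [15] show that the unconstrained agnostic sample complexity is $\widetilde\Theta(\mathrm{DS}/\epsilon+(\mathrm{Nat}+\ln(1/\delta))/\epsilon^2)$; see also [12]. We recover this as the case of uniform utilities.

Our Lemma 5 adapts the cover-and-menu method of [6]. That method preserves the useful predictions of a classifier but leaves the others uncontrolled, and those can cause envy. Our example in Section 6 is a variant of the Cantor class of [8, 9].

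**Multiple groups and dependence.** Lower bounds in terms of the number or complexity of groups are known for multi-group accuracy [14, 16], and our $\ln M$ term is of the same kind. Our measure of dependence is a testing curve, like the trade-off functions used in differential privacy [10].

## 2 PRELIMINARIES

**Individuals and classifiers:** The set of classes is $[d]$. An individual $x^+$ has a feature vector $x\in\mathcal X$ and side information, which includes a true label $y^*\in[d]$. Her utilities $u(x^+,\cdot)$ are nonnegative and sum to one.

A classifier $f$ sees only $x$ and may be randomized. Its accuracy is $A(f)=\Pr[f(x)=y^*]$. We fix a family $\mathcal H$ of deterministic classifiers. A *mixture* is a finitely supported distribution over $\mathcal H$.

**Fairness:** Pairs $(x_1^+,x_2^+)$ are drawn from a distribution $\mathcal D$ whose marginals both equal the population $\mathcal P$. There are at most $M\ge1$ pairs of groups $(G,\widehat G)$, each with an indicator $b=\mathbb 1[x_1^+\in G,\ x_2^+\in\widehat G]$. As in [11, Section 5], let
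$$U_{ij}(f,b)=\mathbb E_{\mathcal D}\big[u(x_i^+,f(x_j))\cdot b\big].$$
The *group envy* is $V=U_{12}-U_{11}$, and the *equitability violation* is $|U_{11}-U_{22}|$. Both are weighted by the mass $\Pr[b=1]$. The uniformly random classifier makes both zero.

**Learning:** A learner knows $\mathcal H$, $u$, and the groups. It receives $n$ iid pairs from $\mathcal D$ and outputs any randomized classifier $f$. It *succeeds* if:

- $V(f,b)\le\epsilon$ for every $b$; and
- $A(f)\ge A(h)-\epsilon$ for every mixture $h$ that has $V(h,b)\le0$ for every $b$.

The sample complexity is the least $n$ for which some learner succeeds with probability at least $1-\delta$ on all instances under consideration. The definition for equitability is analogous.

**Dimensions:** A finite set $Z\subseteq\mathcal X$ is *shattered with witness* $\varphi:Z\to[d]$ if, for every $B\subseteq Z$, some $h\in\mathcal H$ agrees with $\varphi$ exactly on $B$. The graph dimension $\mathrm{Gdim}$ is the largest size of such a set.

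The Natarajan dimension $\mathrm{Nat}$ is the largest number of points, each given two distinct classes, on which $\mathcal H$ realizes every choice.

A *pseudo-cube* is a nonempty set of vectors in which each vector has, for each coordinate, a neighbor that differs from it exactly in that coordinate. The dimension $\mathrm{DS}$ is the largest number of points on which $\mathcal H$ contains a pseudo-cube. We have $\mathrm{Nat}\le\mathrm{DS}$, and $\mathrm{Gdim}=O(\mathrm{Nat}\ln d)$ by [3].

**Conventions:** We assume that $\mathcal H$ is *nontrivial*: it has finite graph dimension, at least two members, and a nonconstant member. We make the usual measurability assumptions. Throughout, $C=2^{15}$, $\epsilon\le1/C$, and $\delta\le1/10$. The notation $\widetilde O(a)$ means $a\cdot\mathrm{polylog}(a)$, with absolute constants.

We use two known results.

**Fact 1 (VC bounds; see [4]).** *Consider a family of events of VC dimension $v$. With $O((v+\ln(1/\delta))/\epsilon^2)$ samples, all empirical probabilities are $\epsilon$-accurate with probability $1-\delta$. With $n$ samples, with probability $1-\delta$, every event $E$ in the family satisfies*
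$$\Pr[E]-\widehat\Pr[E]\le2\sqrt{\Pr[E]\,\big(v\ln(2n+1)+\ln(4/\delta)\big)/n}.$$

A *menu* $\mu$ assigns a set of classes $\mu(x)$ to each $x$. Call a labeled sample *admissible* if some $h\in\mathcal H$ satisfies $y=h(x)\in\mu(x)$ on all its examples. A *compression scheme of size $k$* is a fixed map from sequences of at most $k$ examples, together with at most $k$ bits, to deterministic classifiers. Every admissible sample must be fitted exactly by a classifier reconstructed from its own examples.

**Fact 2 (Compression).** *For samples of at most $n\ge2$ examples, there is a scheme of size $O(\mathrm{DS}\ln n)$ for the full menu [15]. There is a scheme of size $O(\mathrm{Nat}\ln p\ln n)$ for any menu with at most $p\ge2$ classes per point [5].*

## 3 DEPENDENT PAIRS AND RESTRICTED GRAPH DIMENSIONS

**Definition 1.** Let $\psi:[0,1]\to[0,1]$ be concave and nondecreasing, with $\psi(1)=1$. The distribution $\mathcal D$ is **$\psi$-dependent** if every function $w$ from pairs to $[0,1]$ satisfies
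$$\mathbb E_{\mathcal D}[w]\le\psi\big(\mathbb E_{\mathcal P\times\mathcal P}[w]\big).$$

Concavity gives $\psi(t)\ge t$, so independent pairs are always allowed. The choice $\psi(t)=t$ allows nothing else, while $\psi\equiv1$ allows everything. For an intermediate example, split the population into $K$ equal communities and draw both individuals independently from one random community. This distribution is $\psi$-dependent for $\psi(t)=\min(1,Kt)$.

**Definition 2.** For an integer $L\ge1$, let $\mathrm{Gdim}_L$ be the largest size of a set shattered with a witness taking at most $L$ values. Let
$$\Gamma(\epsilon)=\max\{\psi(1/L)\,\mathrm{Gdim}_L:\ L\ge1,\ \psi(1/L)\ge\epsilon\}.$$

Thus $\mathrm{Gdim}_1$ is the largest VC dimension of a one-vs-rest family $\{h^{-1}(y):h\in\mathcal H\}$. Subsets of shattered sets are shattered, so
$$\min(L,\mathrm{Gdim})\le\mathrm{Gdim}_L\le\min(L\cdot\mathrm{Gdim}_1,\ \mathrm{Gdim}).\tag{1}$$

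**Theorem 1.** *For every nontrivial $\mathcal H$ and every $\psi$ as in Definition 1, the sample complexity of group envy-free learning from $\psi$-dependent pairs is*
$$\Omega\left(\frac{\mathrm{DS}}\epsilon+\frac{\mathrm{Nat}+\Gamma(C\epsilon)+\ln(M/\delta)}{\epsilon^2}\right)\quad\text{and}\quad\widetilde O\left(\frac{\mathrm{DS}}\epsilon+\frac{\mathrm{Nat}+\Gamma(\epsilon/C)+\ln(M/\delta)}{\epsilon^2}\right).$$

For comparison, we record what uniform convergence gives. It is optimal for equitability, whatever the dependence.

**Theorem 2.** *For every nontrivial $\mathcal H$ and every $\psi$, $O((\mathrm{Gdim}+\ln(M/\delta))/\epsilon^2)$ pairs suffice for either notion. This is tight for equitability for every $\psi$, and for envy-freeness when $\psi\equiv1$.*

## 4 LOWER BOUNDS

Our constructions hide a vector of signs in the true labels and force a successful learner to recover a good part of it. We use the following form of Assouad's argument.

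**Lemma 1.** *Let instances be indexed by $\sigma\in\{\pm1\}^s$. Suppose that flipping one sign changes the law of a training pair by KL divergence at most $\kappa$. Suppose also that from $n$ pairs one can compute $t\in[-1,1]^s$ such that, for every $\sigma$,*
$$\rho:=\frac1s\sum_i\sigma_it_i\ge\frac12$$
*with probability at least $0.9$. Then $n\ge1/(5\kappa)$.*

*Proof.* For uniform $\sigma$, we have $\mathbb E\rho\ge0.45-0.1=0.35$. Given the other signs, $\mathbb E[\sigma_it_i]$ is at most the total variation distance between the two laws of the sample. By Pinsker's inequality, this is at most $\sqrt{n\kappa/2}$. ∎

The next two proofs share some notation. We take a subset $B=\{x_{i,+},x_{i,-}:i\in[s]\}$ of a set shattered with witness $\varphi$, and give $x_{i,\pm}$ the sign $\sigma_{x_{i,\pm}}=\pm\sigma_i$. For a classifier $f$, let $q(x)=\Pr[f(x)=\varphi(x)]$, let $\bar q$ be the average of $q$ over $B$, and let $t_i=q(x_{i,+})-q(x_{i,-})$. The average of $\sigma_xq(x)$ over $B$ is then $\rho/2$.

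Let $h_\sigma\in\mathcal H$ agree with $\varphi$ on the whole shattered set except the points of $B$ with negative sign. It has $\bar q=1/2$ and $\rho=1$. True labels are always drawn independently given the features.

We begin with independent pairs.

**Lemma 2.** *Suppose $2s+1$ points are shattered with witness $\varphi$, where $s\ge1$. Then group equitable learning requires $\Omega(s/\epsilon^2)$ independent pairs. If $\varphi$ is constant, so does group envy-free learning.*

*Proof.* Write the shattered set as $\{x_0\}\cup B$. The feature is $x_0$ with probability $1/3$ and otherwise uniform on $B$. An individual with feature $x$ has utility one for $\varphi(x)$. Group $G$ contains those with feature $x_0$, and $\widehat G$ contains everyone else. Then
$$U_{22}-U_{11}=\tfrac29\big(\bar q-q(x_0)\big).$$
When $\varphi$ is constant, this is also the group envy.

Let $g\in\mathcal H$ agree with $\varphi$ exactly on $B$, and let $\alpha=45\epsilon$. The true label at $x_0$ is $g(x_0)$. At $x\in B$, it is set to $\varphi(x)$ with probability $1/2+\alpha\sigma_x$, and is otherwise uniform on $[d]$. Since $g(x_0)\ne\varphi(x_0)$, every classifier satisfies
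$$3A(f)\le1+1/d+\bar q-q(x_0)+\alpha\rho.$$

The mixture $\frac23h_\sigma+\frac13g$ attains equality and has $\bar q=q(x_0)=\rho=2/3$. In particular, it is exactly fair. A successful output has $\bar q-q(x_0)\le4.5\epsilon$, and hence
$$\alpha\rho\ge2\alpha/3-3\epsilon-4.5\epsilon=\alpha/2.$$
Flipping a sign shifts the bias of a nearly fair coin by $2\alpha$ on features of total mass $2/(3s)$. Thus Lemma 1 applies with $\kappa=O(\epsilon^2/s)$. ∎

The next lemma is the main construction. A small fraction of pairs are made into peers, so that the first individual wants precisely the class that the second might receive. The true labels are chosen so that accuracy and envy rise together, apart from a term that depends on the hidden signs.

**Lemma 3.** *Let $5120\epsilon\le\lambda\le1/4$, and suppose $\lambda\,\mathrm{Gdim}_L\ge40\,\mathrm{Gdim}_1$. Then group envy-free learning requires $\Omega(\lambda\,\mathrm{Gdim}_L/\epsilon^2)$ pairs, even when $M=1$ and*
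$$\mathcal D=(1-\lambda)(\mathcal P\times\mathcal P)+\lambda\mathcal D'\quad\text{for a distribution }\mathcal D'\le2L\,(\mathcal P\times\mathcal P).\tag{2}$$

*Proof.* **Features.** Take a set of $v=\mathrm{Gdim}_L$ points shattered with a witness $\varphi$ that takes at most $L$ values. Partition it into blocks according to $\varphi$. Each block has at most $\mathrm{Gdim}_1\le\lambda v/40$ points.

The blocks with at least $v/(2L)$ points together contain at least $v/2$ points. Remove two of these blocks, and pick $x_0$ from one and $x_0'$ from the other. If the number of remaining points is odd, also remove a block of odd size.

Let $B$ be the union of the remaining large blocks, so $|B|=2s\ge v/4$. Let $\pi$ be the law of $\varphi(x)$ for uniform $x\in B$. Every $y$ in its support satisfies
$$1/(2L)\le\pi_y\le\lambda/10.$$
The classes $y_0=\varphi(x_0)$ and $\varphi(x_0')$ are distinct and lie outside this support.

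**Population.** Let $\theta=\lambda/80$. There are four types of individuals.

| Type | Mass | Feature | Utility |
|---|---|---|---|
| I | $1/8$ | $x_0$ | one for a favorite class drawn from $\pi$ |
| II | $\theta$ | $x_0$ | one for the favorite class $y_0$ |
| III | $1/8$ | uniform on $B$ | uniform |
| IV | $3/4-\theta$ | $x_0'$ | uniform |

Group $G$ consists of types I and II. Group $\widehat G$ consists of the rest, and has mass $\gamma\in[3/4,7/8]$.

To draw a pair, first draw two independent individuals. If the first has type I and the second has type III, then with probability $\lambda$ replace the first individual's favorite by $\varphi(x_2)$. This preserves the marginals, since $\varphi(x_2)\sim\pi$. It satisfies (2), since $1/\pi_y\le2L$.

**Envy.** For $x\ne x_0$, let $W_x(y)$ be the probability, given $x_2=x$, that the first individual is in $G$ and has favorite $y$. Then
$$W_x(y)=\tfrac\lambda8\mathbb 1[y=\varphi(x)]+\Big(\tfrac{1-\lambda}8\pi_y+\theta\,\mathbb 1[y=y_0]\Big)\quad(x\in B),$$
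$$W_{x_0'}(y)=\tfrac18\pi_y+\theta\,\mathbb 1[y=y_0].$$
The term in parentheses and $W_{x_0'}(y)$ both lie in $[0,\theta]$. Every classifier satisfies
$$U_{12}(f)=\mathbb E\big[\mathbb 1[x\ne x_0]\,W_x(f(x))\big],\qquad U_{11}(f)=\gamma\,\mathbb E\big[W_{x_0'}(f(x_0))\big]\le\gamma\theta.$$

Suppose $h\in\mathcal H$ agrees with $\varphi$ at $x_0$ and $x_0'$. Then $U_{11}(h)=\gamma\theta$, and type IV contributes nothing to $U_{12}(h)$. Since $\lambda/64=5\theta/4$,
$$\tfrac54\theta\bar q\le U_{12}(h)\le\tfrac54\theta\bar q+\tfrac18\theta.$$
It follows that $-\theta/4\le V(h_\sigma)\le0$. A classifier $g\in\mathcal H$ that agrees with $\varphi$ on the whole shattered set has $V(g)\ge3\theta/8$ and $\rho=0$.

Some mixture $h^*$ of these two therefore has zero envy, and it puts weight at least $3/5$ on $h_\sigma$. It satisfies $U_{12}(h^*)=\gamma\theta$ and $\rho(h^*)\ge3/5$.

**Accuracy.** Let $\beta=320\epsilon\le\lambda/16$ and $\sigma_{x_0'}=0$. The true label at $x_0$ is uniform. At $x\ne x_0$, it is set to $y$ with probability
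$$W_x(y)+\beta\sigma_x\mathbb 1[y=\varphi(x)].$$
With the remaining probability, which exceeds $1/2$, it is drawn uniformly. Therefore
$$A(f)=a+U_{12}(f)+20\epsilon\,\rho(f),$$
where $a$ does not depend on $f$.

A successful output has $U_{12}(f)\le\gamma\theta+\epsilon=U_{12}(h^*)+\epsilon$ and $A(f)\ge A(h^*)-\epsilon$. Together these give $\rho(f)\ge3/5-1/10=1/2$.

**Information.** Flipping $\sigma_i$ affects features of total mass $1/(8s)$. At each of them, it moves probability $2\beta$ between two branches of the labeling rule, whose probabilities are at least $\lambda/16$ and $1/2$. Bounding KL divergence by $\chi^2$-divergence gives
$$\kappa\le\frac{2}{8s}\cdot4\beta^2\Big(\frac{16}\lambda+2\Big)=O\Big(\frac{\epsilon^2}{\lambda s}\Big).$$
Lemma 1 completes the proof. ∎

The remaining terms follow from standard arguments, which we include because our outputs are randomized.

**Lemma 4.** *Either notion requires $\Omega(\mathrm{DS}/\epsilon+(\mathrm{Nat}+\ln(M/\delta))/\epsilon^2)$ independent pairs.*

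*Proof.* **The group term.** Choose $h\in\mathcal H$ and $x',x''$ with $h(x')\ne h(x'')$. The feature is uniform on these two points, the true label is $h(x)$, and everyone has utility one for $h(x')$. The side information includes $M$ bits. The $k$th pair of groups is $(\{\text{bit }k=1\},\{\text{bit }k=0\})$.

In instance $0$, all bits are independent fair coins. In instance $k$, bit $k$ instead has mean $1/2-4\epsilon$ at $x'$ and $1/2+4\epsilon$ at $x''$. Let
$$\Delta=\Pr[f(x')=h(x')]-\Pr[f(x'')=h(x')].$$
In instance $0$, the classifier $h$ is fair and has accuracy one, so success implies $\Delta\ge1-2\epsilon>1/2$. In instance $k$, the $k$th pair has $U_{12}-U_{11}=U_{22}-U_{11}=2\epsilon\Delta$, so success implies $\Delta\le1/2$.

Let $R_k$ be the likelihood ratio of the sample in instance $k$ against instance $0$. Under instance $0$, we have $\mathbb E R_k^2=(1+64\epsilon^2)^{2n}$ and $\mathbb E R_kR_l=1$ for $k\ne l$. Apply Cauchy–Schwarz to the average of the $R_k$ and the indicator of $\Delta\le1/2$. This gives
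$$(1-\delta)^2\le\delta\big(1+(1+64\epsilon^2)^{2n}/M\big),$$
so $n=\Omega(\ln(M/\delta)/\epsilon^2)$.

For the other two terms, use uniform utilities, under which all classifiers are fair.

**The Natarajan term.** Take the uniform distribution on $s=\mathrm{Nat}$ points with class choices $y_i^\pm$. Label point $i$ by $y_i^\pm$ with probability $1/2\pm2\epsilon\sigma_i$. Let $t_i$ be the probability that $f$ gives it $y_i^+$, minus the probability that $f$ gives it $y_i^-$. Then $A(f)\le1/2+2\epsilon\rho$, while $\mathcal H$ attains $1/2+2\epsilon$. Lemma 1 applies with $\kappa=O(\epsilon^2/s)$.

**The DS term.** We may assume $\mathrm{DS}\ge2$. Draw the true labeling uniformly from a pseudo-cube. Give one point mass $1-16\epsilon$, and spread the rest evenly over the other, light, points.

If $n\le(\mathrm{DS}-1)/(64\epsilon)$, each light point is unseen with probability at least $1/2$. Given all other labels, its label is uniform over at least two classes. The expected error rate on light points is thus at least $1/4$. Success with probability $1-\delta$ would make it at most $1/16+\delta<1/4$. ∎

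*Proof of the lower bounds in Theorems 1 and 2.* Lemmas 2 and 4 give the bound for equitability. They also give $\Omega(\mathrm{Gdim}_1/\epsilon^2)$ for envy-freeness. In both cases, dimensions below three are absorbed by the term $\ln(M/\delta)$.

It remains to prove the term involving $\Gamma$. Let $L$ attain $\Gamma(C\epsilon)$, and put $\lambda=\psi(1/L)/4\ge5120\epsilon$. If $\lambda\,\mathrm{Gdim}_L<40\,\mathrm{Gdim}_1$, then $\Gamma(C\epsilon)<160\,\mathrm{Gdim}_1$ and we are done.

Otherwise Lemma 3 gives $\Omega(\Gamma(C\epsilon)/\epsilon^2)$, and we must check that its instances are $\psi$-dependent. By (1), $\lambda L\ge40$. By (2), a function $w$ with mean $t$ under $\mathcal P\times\mathcal P$ satisfies
$$\mathbb E_{\mathcal D}[w]\le(1-\lambda)t+\lambda\min(1,2Lt).$$
The right side is piecewise linear, and is at most $\psi(t)$ at $t=0$ and $t=1$. At its breakpoint $t=1/(2L)$, it is at most $2\lambda=\psi(1/L)/2\le\psi(1/(2L))$. By concavity, it is at most $\psi$ everywhere.

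Finally, $\psi\equiv1$ gives $\Gamma=\mathrm{Gdim}$. ∎

## 5 GENERALIZATION WITHOUT UNIFORM CONVERGENCE

Since utilities are normalized, the learner can draw a class $\hat y_i\sim u(x_i^+,\cdot)$ for each training individual. Then
$$U_{ij}(f,b)=\Pr[b=1,\ f(x_j)=\hat y_i].$$

*Proof of the upper bound in Theorem 2.* As $f$ ranges over $\mathcal H$, these events have VC dimension at most $\mathrm{Gdim}$. The same holds for the events defining accuracy. By Fact 1, a union bound, and linearity, the stated sample size estimates all these quantities within $\epsilon/4$ for all mixtures.

Output the empirically most accurate mixture whose empirical violations are at most $\epsilon/2$. If there is none, output the uniform classifier. Every exactly fair mixture is a candidate, so the output succeeds. ∎

The learner for Theorem 1 has three steps. Lemma 5 finds a small family that captures the useful predictions of any fixed member of $\mathcal H$. Lemma 6 sorts classes into tiers by popularity. Lemma 7 shows that a suitable amount of leniency in each tier compensates for overfitting.

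We aim for error $19\epsilon$ and rescale at the end. Until then, write $\Gamma=\Gamma(\epsilon)$.

### 5.1 A Small Family of Proposals

Let $\mathcal Q$ be the law of $(x_1,y)$, where a fair coin decides whether $y=y_1^*$ or $y=\hat y_1$. Define
$$\mathrm{miss}(h,f)=\mathcal Q[h(x)=y\ne f(x)].$$

**Lemma 5 (after [6]).** *From $n_1=\widetilde O((\mathrm{DS}+\ln(1/\delta))/\epsilon)$ draws from $\mathcal Q$, one can construct a family $\mathcal F$ of deterministic classifiers with $\ln|\mathcal F|=O(\mathrm{Nat}\ln^3n_1)$ and the following property. For each fixed $h\in\mathcal H$, with probability $1-\delta$, some $f\in\mathcal F$ has $\mathrm{miss}(h,f)\le3\epsilon$.*

*Proof.* Fix a menu $\mu$ with a compression scheme of size $k$. Draw $n$ examples and form all reconstructions from them. There are at most $(4n+4)^k$ descriptions, each consisting of indices and bits. One of them fits all examples with $h(x)=y\in\mu(x)$.

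The classifier given by a fixed description is independent of the at least $n-k$ examples it does not use. Hence, except with probability $(4n+4)^ke^{-\epsilon(n-k)}$, some reconstruction $f$ satisfies
$$\mathcal Q[h(x)=y\in\mu(x),\ f(x)\ne y]\le\epsilon.\tag{3}$$
Apply this with the full menu to obtain a family $\mathcal F_0$ with $\ln|\mathcal F_0|=O(\mathrm{DS}\ln^2n)$.

Next we build a short menu. Give each $f\in\mathcal F_0$ weight $w_1(f)=1$. In round $t$, let $\mu_t(x)=\{f_1(x),\dots,f_{t-1}(x)\}$. Draw $f_t$ in proportion to the weights, and independently draw a fresh example $(x,y)$. Double the weight of every $f$ with $f(x)=y\notin\mu_t(x)$.

Let $e_t(f)=\mathcal Q[f(x)=y\notin\mu_t(x)]$, and let $a_t$ be its weighted average. Let $r_t=\mathcal Q[y\notin\mu_t(x)]$, and let $W_t$ be the total weight. Given the past, $W_{t+1}$ and $r_{t+1}$ are independent, with means $(1+a_t)W_t$ and $r_t-a_t$. Since $r_t\le1$, the product $W_tr_t$ is a supermartingale. So is $\exp(\frac12\sum_{i<t}e_i(f))/w_t(f)$, because $1-z/2\le e^{-z/2}$.

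Note that $e_t(f)$ is nonincreasing in $t$. By Markov's inequality, with probability $1-2\delta$, after $T$ rounds every $f\in\mathcal F_0$ satisfies
$$W_{T+1}r_{T+1}\le|\mathcal F_0|/\delta,\qquad\exp\big(Te_{T+1}(f)/2\big)\le|\mathcal F_0|\,W_{T+1}/\delta.$$
If $e_{T+1}(f)>\epsilon$, then $r_{T+1}>\epsilon$, and so $e^{T\epsilon/2}<|\mathcal F_0|^2/(\delta^2\epsilon)$. The choice $T=\lceil(2/\epsilon)\ln(|\mathcal F_0|^2/(\delta^2\epsilon))\rceil$ rules this out. Combined with (3) for the full menu, this gives
$$\mathcal Q[h(x)=y\notin\mu_{T+1}(x)]\le2\epsilon.$$

Finally, apply (3) to the menu $\mu_{T+1}$, using fresh examples and the second scheme of Fact 2. The resulting family $\mathcal F$ has the required size and error. Replacing $\delta$ by $\delta/4$ completes the proof. ∎

### 5.2 Tiers of Classes

Let $\psi_j=\psi(2^{-j})$. Let $J\ge0$ be the largest integer with $2^J\le\mathrm{Gdim}$ and $\psi_J\ge\epsilon$. By (1), we have $2^J\le\Gamma/\epsilon$.

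Draw $n_2=\lceil8(2^J+\ln(1/\delta))/\epsilon\rceil$ fresh copies of $\hat y_1$, and rank the classes by decreasing empirical frequency. For $0\le j\le J$, tier $Y_j$ contains the classes with ranks in $[2^j,2^{j+1})$. Tier $Y_{J+1}$ contains all other classes. There are $\ell=J+2$ tiers.

Call tier $j$ *active* if $\psi_j\ge\epsilon$. Only the last tier can be inactive. Define the *leniency* of a tier by
$$\eta_j=\begin{cases}\epsilon/(\ell\psi_j)&\text{if tier }j\text{ is active},\\1&\text{otherwise.}\end{cases}$$

**Lemma 6.** *With probability $1-\delta$, every deterministic classifier $f$ satisfies*
$$\sum_j\eta_j\Pr[f(x_2)=\hat y_1\in Y_j]\le5\epsilon.$$

*Proof.* Let $p(y)=\Pr[\hat y_1=y]$. Call $y$ *underrated* if $p(y)>2^{-J}$ and its empirical frequency is below $p(y)/2$.

Fewer than $2^J$ classes have $p(y)>2^{-J}$. By the Chernoff bound, a fixed set of them with mass at least $\epsilon$ receives less than half its mass empirically with probability at most $e^{-n_2\epsilon/8}$. A union bound over these sets shows that, with probability $1-\delta$, the underrated classes have total mass at most $\epsilon$. They then contribute at most $\epsilon$ to the sum.

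A class in $Y_j$ has empirical frequency at most $2^{-j}$. If it is not underrated, then $p(y)\le2^{1-j}$. Consider
$$w=u(x_1^+,f(x_2))\cdot\mathbb 1[f(x_2)\in Y_j\text{ is not underrated}].$$
Its mean under $\mathcal P\times\mathcal P$ is at most $\min(1,2^{1-j})$. By $\psi$-dependence and concavity, its mean under $\mathcal D$ is at most $2\psi_j$. The remaining contribution is therefore at most $2\sum_j\eta_j\psi_j\le4\epsilon$. ∎

### 5.3 Training Strictly and Deploying Leniently

For $f\in\mathcal F$ and $h\in\mathcal H$, define two classifiers that may abstain. Both output $f(x)$ when $h(x)=f(x)$. When $h(x)\ne f(x)$:

- the *strict* classifier $\mathsf S_{f,h}$ abstains;
- the *lenient* classifier $\mathsf L_{f,h}$ outputs $f(x)$ with probability $\eta_j$, where $f(x)\in Y_j$, and otherwise abstains.

Abstention earns no accuracy and no utility.

We track at most $2M+1$ *scores*: the *gains* $A$ and $U_{11}(\cdot,b)$, and the *costs* $U_{12}(\cdot,b)$. Each has the form $\Phi(f)=\Pr[E,\ f(x_i)=\xi]$ for a fixed event $E$, an index $i$, and $\xi\in\{y_1^*,\hat y_1\}$.

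Let $\widehat\Phi$ be the empirical score on $n_3$ fresh pairs, where
$$n_3\ge\frac{\ell^2}{\epsilon^2}\big(\Gamma\ln(2n_3+1)+\Lambda\big),\qquad\Lambda=\ln\frac{4(2M+1)\ell|\mathcal F|}\delta.$$

**Lemma 7.** *Given the conclusion of Lemma 6, with probability $1-2\delta$, all $f\in\mathcal F$ and $h\in\mathcal H$ satisfy*
$$\Phi(\mathsf L_{f,h})\ge\widehat\Phi(\mathsf S_{f,h})-2\epsilon\quad\text{for every gain},$$
$$\Phi(\mathsf L_{f,h})\le\widehat\Phi(\mathsf S_{f,h})+6\epsilon\quad\text{for every cost}.$$

*Proof.* Fix $\Phi$, $f$, and $j$. Split the event $\{E,\ f(x_i)=\xi\in Y_j\}$ into $E_j^=$ and $E_j^{\ne}$, according to whether $h(x_i)=f(x_i)$.

Let $h$ range over $\mathcal H$. A set shattered by either family of events has distinct features, and these features are shattered with witness $f$ taking values in $Y_j$. For an active tier, the VC dimension $v_j$ is therefore at most $\mathrm{Gdim}_{2^j}$. When $j\le J$, this holds because $|Y_j|\le2^j$. When $j=J+1$, maximality of $J$ gives $2^j>\mathrm{Gdim}$, so $\mathrm{Gdim}_{2^j}=\mathrm{Gdim}$. In both cases, $\psi_jv_j\le\Gamma$.

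Apply Fact 1 to $E'=E_j^{\ne}$ for gains and to $E'=E_j^=$ for costs. Take a union bound over $\Phi,f,j$, and use $2\sqrt{ac}\le\eta_ja+c/\eta_j$. With probability $1-\delta$, all these events satisfy
$$(1-\eta_j)\Pr[E']\le\widehat\Pr[E']+\frac{v_j\ln(2n_3+1)+\Lambda}{\eta_jn_3}\le\widehat\Pr[E']+\frac\epsilon\ell.\tag{4}$$
The outer inequality is trivial for an inactive tier, where $\eta_j=1$. By Hoeffding's inequality, with probability $1-\delta$ we also have $|\Phi(f)-\widehat\Phi(f)|\le\epsilon$ for all $\Phi$ and all $f\in\mathcal F$.

For a gain, (4) gives
$$\Phi(\mathsf L_{f,h})=\Phi(f)-\sum_j(1-\eta_j)\Pr[E_j^{\ne}]\ge\widehat\Phi(f)-\sum_j\widehat\Pr[E_j^{\ne}]-2\epsilon=\widehat\Phi(\mathsf S_{f,h})-2\epsilon.$$
For a cost, (4) and Lemma 6 give
$$\Phi(\mathsf L_{f,h})=\sum_j(1-\eta_j)\Pr[E_j^=]+\sum_j\eta_j\Pr[E_j^=\cup E_j^{\ne}]\le\widehat\Phi(\mathsf S_{f,h})+\epsilon+5\epsilon.\qquad∎$$

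*Proof of the upper bound in Theorem 1.* If $d<1/\epsilon$, then $\mathrm{Gdim}=O(\mathrm{Nat}\ln(1/\epsilon))$ and Theorem 2 suffices. Assume $d\ge1/\epsilon$. The learner uses independent samples for the following steps.

1. Build $\mathcal F$ by Lemma 5, with failure probability $\epsilon\delta$.
2. Build the tiers.
3. Find a distribution over $\mathcal F\times\mathcal H$ whose mixture of *strict* classifiers has maximum empirical accuracy, subject to all its empirical envies being at most $10\epsilon$.

The last step is a finite linear program, since $\mathcal H$ has finitely many behaviors on the sample. If it is infeasible, output the uniform classifier. Otherwise, output the corresponding mixture of *lenient* classifiers, with each abstention replaced by a uniformly random class.

This replacement lowers no gain and raises each cost by at most $1/d\le\epsilon$. By Lemma 7 and linearity, every envy of the output is at most $(10+6+2+1)\epsilon=19\epsilon$.

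For accuracy, suppose an exactly fair mixture exists. Fix one, $h^*$, whose accuracy is within $\epsilon$ of the supremum. For each component $h$, let $f_h\in\mathcal F$ minimize $\mathrm{miss}(h,\cdot)$. By Markov's inequality, with probability $1-\delta$, the components for which Lemma 5 fails have total weight at most $\epsilon$. The average of $\mathrm{miss}(h,f_h)$ is then at most $4\epsilon$.

Replace each component $h$ by $\mathsf S_{f_h,h}$. This classifier either agrees with $h$ or abstains, so no cost increases. By the definition of $\mathcal Q$, each gain decreases by at most $8\epsilon$. The resulting mixture is independent of the last sample, so by Hoeffding's inequality its scores are estimated within $\epsilon$ with probability $1-\delta$.

It is therefore feasible in step 3, with empirical accuracy at least $A(h^*)-9\epsilon$. By Lemma 7, the output has accuracy at least $A(h^*)-11\epsilon$, which is within $12\epsilon$ of the supremum.

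The total failure probability is at most $5\delta$. Since $2^J\le\Gamma/\epsilon$ and $\ell\le2+\log_2(\Gamma/\epsilon)$,
$$n_1+n_2+n_3=\widetilde O\big(\mathrm{DS}/\epsilon+(\mathrm{Nat}+\Gamma+\ln(M/\delta))/\epsilon^2\big).$$
Replace $(\epsilon,\delta)$ by $(\epsilon/19,\delta/5)$, and note that $\Gamma(\epsilon/19)\le\Gamma(\epsilon/C)$. ∎

## 6 TRADEOFF BETWEEN DEPENDENCE AND SAMPLE SIZE

### 6.1 A Family Where Dependence Is Decisive

For $N\ge2$, let $\mathcal X=[N]$. The classes are $1,\dots,N$, together with one class $*_B$ for each $B\subseteq[N]$. Let $\mathcal H_N=\{h_B:B\subseteq[N]\}$, where
$$h_B(x)=\begin{cases}x&x\in B,\\ *_B&x\notin B.\end{cases}$$

Two distinct members can agree at $x$ only by both outputting $x$. In a pseudo-cube of dimension at least two, each entry of each vector is shared with another vector. All vectors would then be equal, which is impossible. Hence $\mathrm{DS}=\mathrm{Nat}=1$.

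Likewise, the witness of any shattered set of at least two points must be the identity. All of $[N]$ is shattered with this witness, so $\mathrm{Gdim}_L=\min(L,N)$.

**Theorem 3.** *Let $M=1$ and $\delta=1/10$. As $\epsilon\to0$, the supremum over $N$ of the group envy-free sample complexity of $\mathcal H_N$ is as follows.*

| Assumption on pairs | Sample complexity |
|---|---|
| Independent | $\widetilde\Theta(\epsilon^{-2})$ |
| $\mathcal D\le K(\mathcal P\times\mathcal P)$, for an integer $K\ge1$ | $\widetilde\Theta(K\epsilon^{-2})$ |
| $\psi(t)=t^{1/r}$, for a fixed real $r\ge1$ | $\widetilde\Theta(\epsilon^{-r-1})$ |
| $\chi^2(\mathcal D\,\Vert\,\mathcal P\times\mathcal P)\le1$ | $\widetilde\Theta(\epsilon^{-3})$ |
| Mutual information at most one nat | $e^{\Theta(1/\epsilon)}$ |
| Within a fixed total variation distance $\tau>0$ of $\mathcal P\times\mathcal P$ | $\infty$ |

*Proof.* The supremum of $\Gamma(\epsilon)$ over $N$ is the supremum of $L\psi(1/L)$ subject to $\psi(1/L)\ge\epsilon$. For the functions $t$, $\min(1,Kt)$, and $t^{1/r}$, this equals $1$, $K$, and $\Theta(\epsilon^{1-r})$, respectively. For $\psi(t)=\min(1,t+\tau)$, it is infinite when $\epsilon\le\tau$. Theorem 1 gives the first three rows and the last.

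Under the $\chi^2$ assumption, Cauchy–Schwarz gives $\psi$-dependence with $\psi(t)=\min(1,\sqrt{2t})$. Hence $\Gamma(\epsilon)\le2/\epsilon$. Conversely, apply Lemma 3 with $\lambda=5120\epsilon$ and $N=L=\lfloor1/(2\lambda^2)\rfloor$. Its hypotheses hold for small $\epsilon$. By (2), the divergence is at most $2L\lambda^2\le1$, and the lower bound is $\Omega(\lambda L/\epsilon^2)=\Omega(\epsilon^{-3})$.

Under the mutual information assumption, let $w$ have mean $t$ under $\mathcal P\times\mathcal P$. The variational formula for KL divergence gives, for any $a>0$,
$$a\,\mathbb E_{\mathcal D}[w]\le1+\ln\mathbb E_{\mathcal P\times\mathcal P}[e^{aw}]\le1+e^at.$$
Take $a=3C/\epsilon$ and $\psi(t)=\min(1,(1+e^at)/a)$. Then $\psi(1/L)<\epsilon/C$ whenever $L\ge e^a$, so $\Gamma(\epsilon/C)\le e^a$.

Conversely, apply Lemma 3 with $\lambda=5120\epsilon$ and $N=L=\lfloor e^{1/\lambda}/2\rfloor$. By (2) and convexity, the mutual information is at most $\lambda\ln(2L)\le1$. The lower bound is $e^{\Omega(1/\epsilon)}$. ∎

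By (1), the five finite upper bounds hold for all nontrivial families with bounded $\mathrm{DS}$ and $\mathrm{Gdim}_1$. The families $\mathcal H_N$ are thus extremal.

None of these five bounds follows from uniform convergence of envy as in [11, Theorem 4]. To see this, take independent pairs, uniform features, $u(x,x)=1$, and $b\equiv1$. Given $n\le N/4$ pairs, let $B$ be the set of unseen features. Then $h_B$ has empirical envy zero, while its population envy is $|B|/N^2-|B|/N\le-1/4$.

The example also separates the two fairness notions. With independent pairs, envy-freeness needs $\widetilde O(\epsilon^{-2})$ samples, whereas equitability needs $\Theta(N/\epsilon^2)$ by Theorem 2.

### 6.2 A Family Where Dependence Is Irrelevant

**Corollary 1.** *Let $\mathcal H$ consist of the classifiers $x\mapsto\arg\max_yw_y^Tx$ on $\mathbb R^m$, with ties broken toward the smallest class. If $m\ge5$ and $d\ge3$, then for every $\psi$ and either notion, the sample complexity is $\Theta((dm\ln d+\ln(M/\delta))/\epsilon^2)$.*

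*Proof.* We have $\mathrm{Nat}\le dm$ (see [11, Theorem 5]), so $\mathrm{Gdim}=O(dm\ln d)$.

Csikós et al. [7] show that unions of $k\ge2$ half-spaces in dimension $r\ge4$ shatter $\Omega(rk\ln k)$ points. Take $r=m-1$ and $k=d-1$, append a coordinate equal to one, and set $w_1=0$. The points not assigned class $1$ then form an arbitrary union of $d-1$ open half-spaces. On finite sets, these realize the same subsets as closed half-spaces.

Hence $\Gamma\ge\mathrm{Gdim}_1=\Omega(dm\ln d)$, and Theorems 1 and 2 apply. ∎

## 7 DISCUSSION

Hossain et al. observed experimentally that group envy-freeness is less demanding than group equitability. Our results give a statistical counterpart and show its limits. Envy-freeness can be much cheaper when people compare themselves with strangers. The advantage shrinks as comparisons concentrate on peers, and it vanishes for arbitrary pairs.

Our learner is not computationally efficient, and its output need not be a mixture from $\mathcal H$. It also spends part of the permitted envy on leniency. It remains open to remove the logarithmic factors, to treat separate tolerances for loss and envy, and to determine the sample complexity when the output must itself be a mixture.

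## REFERENCES

[1] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, and H. Wallach. 2018. A Reductions Approach to Fair Classification. In *ICML*.

[2] M.-F. Balcan, T. Dick, R. Noothigattu, and A. D. Procaccia. 2019. Envy-Free Classification. In *NeurIPS*.

[3] S. Ben-David, N. Cesa-Bianchi, D. Haussler, and P. M. Long. 1995. Characterizations of Learnability for Classes of {0,…,n}-Valued Functions. *JCSS* 50.

[4] S. Boucheron, O. Bousquet, and G. Lugosi. 2005. Theory of Classification: A Survey of Some Recent Advances. *ESAIM: Probability and Statistics* 9.

[5] N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. 2022. A Characterization of Multiclass Learnability. In *FOCS*. arXiv:2203.01550.

[6] A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, and Q. Zhang. 2025. Sample Complexity of Agnostic Multiclass Classification: Natarajan Dimension Strikes Back. arXiv:2511.12659.

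[7] M. Csikós, A. Kupavskii, and N. H. Mustafa. 2018. Optimal Bounds on the VC-dimension. arXiv:1807.07924.

[8] A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. 2015. Multiclass Learnability and the ERM Principle. *JMLR* 16.

[9] A. Daniely and S. Shalev-Shwartz. 2014. Optimal Learners for Multiclass Problems. In *COLT*.

[10] J. Dong, A. Roth, and W. J. Su. 2022. Gaussian Differential Privacy. *JRSS B* 84.

[11] S. Hossain, A. Mladenovic, and N. Shah. 2020. Designing Fairly Fair Classifiers Via Economic Fairness Notions. In *The Web Conference*. Numbering follows the submitted version, *Economic Notions of Fairness for Machine Learning*.

[12] X. Li, A. Han, J. Jiang, and J. Gao. 2026. Optimistic Rates for Multiclass PAC Learning. arXiv:2608.10869.

[13] B. K. Natarajan. 1989. On Learning Sets and Functions. *Machine Learning* 4.

[14] P. Okoroafor. 2026. Sample-Optimal Multi-Group Learning with an ERM Oracle. arXiv:2610.15916.

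[15] C. Pabbaraju. 2026. The Optimal Sample Complexity of Multiclass and List Learning. arXiv:2604.24749.

[16] H. Sun, E. Chzhen, L. Ganassali, and G. Stoltz. 2026. A General Condition for Fast Rates in Multi-Group Learning. arXiv:2610.26198.
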